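\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\im}{\mathsf{i}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\imag}{\operatorname{Im}}

\begin{document}

\title{The $1/t$ Rate of Log-Sum Group Sparse Beamforming Is Attained on Networks of Size $O(\log t\log\log t)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Inference tasks can be assigned to edge base stations by minimizing a log-sum penalty over the beamformers that meet all quality-of-service constraints. Yang et al.\ proved that proximal reweighting brings the smallest squared optimality residual of this problem down to $O(1/t)$ in $t$ iterations. We show that this rate is attained, up to an absolute constant, on networks with only $O(\log t\log\log t)$ single-antenna base stations and users. All power budgets, computation costs and SINR targets are equal. The channels are chosen adversarially and have $O(\log t)$ bits each, and the iteration starts from the mixed $\ell_{1,2}$-norm solution. The lower bound holds for every feasible sequence that obeys a sufficient decrease condition with a given modulus, however the sequence is computed. For arbitrary algorithms, we show that on such homogeneous networks it is CLS-hard even to list the active tasks of a critical point. Both results follow from a simulation of convex quadratic constraints by a downlink, together with a product identity that makes the log-sum function penalize any slack in these constraints.
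\end{abstract}

\section{Introduction}
\IEEEPARstart{W}{HEN} several base stations (BSs) run the inference task of one mobile user, they can return the result cooperatively. This saves transmit power and costs computation power. Group sparse beamforming~\cite{shi} balances such costs by making blocks of the beamformer vanish, since a BS need not compute a result that it does not send.

Yang, Hua, Shi, Wang, Zhang and Letaief~\cite{yang} proposed a three-stage method of this kind for edge inference. Its first stage applies a proximal iteratively reweighted algorithm to the penalty $\sum_{n,k}\rho_{nk}\log(1+p\|v_{nk}\|_2)$ under per-BS power constraints and signal-to-interference-plus-noise ratio (SINR) constraints. The other two stages rank the tasks and refine the beamformer. They proved that every cluster point of the first stage is critical, and that the smallest squared residual in $t$ iterations is at most
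\begin{equation}\label{eq:source}
\frac{2(\beta+\kappa p^2)^2}{\beta}\cdot\frac{\Delta}{t}.
\end{equation}
Here $\beta$ is the proximal parameter, $\kappa=\max\rho_{nk}$, and $\Delta$ is the initial objective gap.

There are good reasons to expect a better rate. The objective is one explicit separable function. The feasible set is bounded and is defined by one cone per user and one ball per BS. In the experiment of~\cite{yang}, the objective falls steeply within five iterations. One might therefore hope for a bound such as $\mathrm{poly}(\text{input length})/t^2$, or for a geometric rate, perhaps after changing the weights or the step rule.

We show that the $1/t$ regime can last for $2^{\Omega(N/\log N)}$ iterations on a network with $N$ BSs. The results concern worst-case channels, and the parameter $p$ may be any integer $p\ge2$.
\begin{itemize}
\item[1.] We simulate any strictly feasible bounded system of constraints $A_i(\xi)^2\le B_i(\xi)$, with $A_i,B_i$ affine, by a network of linear size. Only the channel matrix is designed, and the accuracy affects only its bit length (Lemma~\ref{lem:embed}).

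\item[2.] For unit weights, $\Delta\le1$ and $t\ge\beta+p^2$, the worst case of the smallest squared residual is $\Theta((\beta+p^2)/t)$. The lower bound holds from the mixed-norm solution, on networks of size $O(\log t\log\log t)$. A bound of order $1/t$ holds for all feasible sequences with sufficient decrease of a given modulus (Theorem~\ref{thm:rate} and Corollary~\ref{cor:rate}).

\item[3.] It is CLS-hard to find the active tasks of a critical point, or to approximate a point of residual $\epsilon$ when $\epsilon$ is given in binary (Theorem~\ref{thm:cls}). Unless all of $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ is solvable in polynomial time, no algorithm for the first stage runs in time polynomial in the input length and $\log(1/\epsilon)$.
\end{itemize}

\subsection{Related Works}
Reweighting for the log-sum penalty was popularized by Cand\`es, Wakin and Boyd~\cite{cwb}, and a proximal version was studied in~\cite{lu}. Sufficient decrease is the standard hypothesis in convergence proofs for such methods~\cite{abs}.

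The order $1/t$ is known to be sharp when the objective may be designed freely. This was shown for steepest descent in~\cite{cgt}, and for black-box methods in dimension polynomial in $t$ in~\cite{cdhs}. The closest results concern the difference-of-convex algorithm, which also linearizes a concave term. Abbaszadehpeivasti, de Klerk and Zamani~\cite{akz} proved its rate and attained it with a piecewise quadratic function that has $\Theta(t)$ pieces. Gratton and Toint~\cite{gt} recently gave simpler proofs. These examples are unconstrained, and they do not exclude a faster rate for the log-sum function on SINR constraints. Our instances have this prescribed form and a description of length $\mathrm{polylog}(t)$. Our upper bound adapts a standard estimate (compare~\cite[Corollary~3.1]{akz}), and we include it only to show that the lower bound is tight.

The idea of obtaining an exponentially long valley from an iterated quadratic map comes from Nesterov's Chebyshev--Rosenbrock function~\cite{go}. Jarre~\cite{jarre} showed that piecewise linear descent paths on it need exponentially many segments. We use squaring on the unit circle, whose uniform expansion gives the rate up to a constant, and we analyze it by the usual shadowing argument for expanding maps. The product identity in Lemma~\ref{lem:chain} is classical and underlies Goldschmidt division~\cite{gold}.

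Global optimization of related clustering and beamforming problems is NP-hard; see, e.g.,~\cite{hong}. This does not make critical points hard to find. Fearnley, Goldberg, Hollender and Savani proved that $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$~\cite{cls}, and that finding a Karush--Kuhn--Tucker (KKT) point of a quadratic function on a box is CLS-complete~\cite{qp}. Theorem~\ref{thm:cls} is a reduction from their problem.

\subsection{Organization}
Section~\ref{sec:model} fixes the model and the class of descent sequences. Section~\ref{sec:tools} gives the two building blocks. Section~\ref{sec:rate} determines the worst-case rate, Section~\ref{sec:cls} treats arbitrary algorithms, and Section~\ref{sec:end} concludes. Proofs are in the appendices.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_1$ for the sum of the moduli of the entries, and $\odot$ for the entrywise product. Complex spaces carry the real inner product, $\im$ is the imaginary unit, and $V_n$ is row $n$ of a matrix $V$. The normal cone of $\C$ at $V$ is $\mathcal N_\C(V)$. The distance from $\theta$ to $2\pi\mathbb Z$ is $|\theta|_{\mathbb T}$. Constants in $O(\cdot)$ are absolute.

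\section{System Model and Problem Formulation}\label{sec:model}

\subsection{System Model}
We use a special case of the model of~\cite{yang}. A \emph{homogeneous network} has $N$ single-antenna BSs and $K$ users. All power budgets, noise variances, SINR targets and weights $\rho_{nk}$ equal $1$. Any other common weight only rescales the objective and $\beta$.

The network is specified by its channel matrix $H\in\mathbb C^{K\times N}$. The entry $V_{nk}$ of the beamformer $V\in\mathbb C^{N\times K}$ is the coefficient used by BS $n$ for user $k$, and the task $(n,k)$ is \emph{active} if $V_{nk}\ne0$. With $G=HV$, the feasible set is
\begin{equation}\label{eq:C}
\C=\Big\{V:\ \|V_n\|\le1\ \ \forall n,\quad \re G_{kk}\ge\Big(1+\sum_{l\ne k}|G_{kl}|^2\Big)^{1/2}\ \ \forall k\Big\}.
\end{equation}
The network is \emph{strictly feasible} if some $V$ satisfies all these inequalities strictly. A \emph{mixed-norm solution} is a minimizer of $\|V\|_1$ over $\C$. With one antenna per BS, this is the mixed $\ell_{1,2}$-norm relaxation.

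\subsection{Problem Formulation and Analysis}
The first stage of~\cite{yang} minimizes $\Omega(V)=\sum_{n,k}\log(1+p|V_{nk}|)$ over $\C$. With $w_{nk}(V)=p/(1+p|V_{nk}|)$, it iterates
\begin{equation}\label{eq:alg}
V^{[i+1]}\in\operatorname*{arg\,min}_{V\in\C}\ \sum_{n,k}w_{nk}(V^{[i]})\,|V_{nk}|+\frac\beta2\|V-V^{[i]}\|^2 .
\end{equation}
We allow any $\beta\ge0$. The algorithm in~\cite{yang} has $\beta>0$ and uses unit weights in its first step. That step leaves a mixed-norm solution unchanged, so it does not affect our results. We write $\Delta=\Omega(V^{[0]})-\min_\C\Omega$.

We measure stationarity by the shortest residual vector of~\cite{yang},
\[
\res(V)=\min\big\{\|w(V)\odot X+U\|:\ X_{nk}\in\partial|V_{nk}|,\ U\in\mathcal N_\C(V)\big\}.
\]
A lower bound on $\res$ thus holds for every choice of subgradients. A point is \emph{critical} if $\res(V)=0$. The definitions of the subgradient and the normal cone give
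\begin{equation}\label{eq:test}
\sum_{n,k}w_{nk}(V)\big(|V_{nk}|-|Y_{nk}|\big)\le\res(V)\,\|V-Y\|\qquad\text{for all }V,Y\in\C.
\end{equation}

\begin{definition}
Let $\alpha>0$. A sequence $V^{[0]},\dots,V^{[t]}$ in $\C$ is \emph{$\alpha$-descending} if, for every $i\le t$,
\begin{equation}\label{eq:desc}
\Omega(V^{[i]})+\frac{\alpha}{p^4}\sum_{j<i}\|w(V^{[j+1]})-w(V^{[j]})\|^2\le\Omega(V^{[0]}).
\end{equation}
\end{definition}

The map $w$ is $p^2$-Lipschitz. Hence~\eqref{eq:desc} follows from the usual sufficient decrease condition $\Omega(V^{[i+1]})\le\Omega(V^{[i]})-\alpha\|V^{[i+1]}-V^{[i]}\|^2$. It also holds for a feasible inertial scheme, started at rest, in which the same decrease is achieved by $\Omega(V^{[i]})+b\|V^{[i]}-V^{[i-1]}\|^2$ for some $b\ge0$. The definition does not restrict how the points are computed.

\begin{proposition}\label{prop:upper}
For every $V^{[0]}\in\C$, the iterates~\eqref{eq:alg} are $\alpha$-descending with $\alpha=(\beta+p^2)/2$, and
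\[
\sum_{i\ge1}\res(V^{[i]})^2\le2(\beta+p^2)\Delta .
\]
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:upper}.
\end{IEEEproof}

In the general model of~\cite{yang}, the same proof bounds the sum by $2(\beta+\kappa p^2)\Delta$. This removes a factor $(\beta+\kappa p^2)/\beta$ from~\eqref{eq:source}. Since the series converges, every fixed network has rate $o(1/t)$. A network that attains order $1/t$ must therefore depend on $t$, and the issue is how small it can be.

\section{Simulating Quadratic Equations by a Network}\label{sec:tools}

\subsection{Convex Quadratic Constraints}
The simulation rests on two observations. First, four users with nearly identical channels can all reach $0$~dB only if every beam almost vanishes along their common channel. This imposes a linear equation on the rows of $V$. Second, the unit disc near the point $1$ looks like a parabola after rescaling. One power constraint can therefore impose one convex quadratic inequality.

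Let $A_i,B_i$ ($1\le i\le M$) and $f_1,\dots,f_d$ be affine functions on $\mathbb R^D$ whose coefficients are rationals of at most $b$ bits. Put $f=(f_1,\dots,f_d)$ and
\[
\Q=\{\xi:\ A_i(\xi)^2\le B_i(\xi)\ \ \forall i\},\qquad F(\xi)=\sum_{j=1}^d\log(1+f_j(\xi)).
\]
Linear constraints are the case $A_i=0$. We call these data \emph{$R$-admissible} if
\begin{itemize}
\item $\Q\subseteq[-1,1]^D$, and $|f_j|\le1/4$ on $\Q$ for all $j$;
\item $p,D,M,d$ and the moduli of all coefficients are at most $R$;
\item some point $\xi^\circ$ satisfies $A_i(\xi^\circ)^2\le B_i(\xi^\circ)-1/R$ for all $i$.
\end{itemize}
A variable $\xi_j$ is a \emph{flag} if it does not occur in $f$ and occurs only in constraints with $A_i=0$. From now on BSs and users are numbered from $0$.

\begin{lemma}\label{lem:embed}
Let $p\ge2$ be an integer, let $0<\delta<1$, and let the data be $R$-admissible. In time polynomial in $D,M,d,b$ and $\log(R/\delta)$, one can construct a number $\tau\in(0,1)$ and a strictly feasible homogeneous network with $N,K=O(D+M+d)$ and channel coefficients of $O(b+\log(R/\delta))$ bits. There are a constant $\Omega_0$ and a map $\pi:\C\to\Q$ such that the following hold for all $V,V'\in\C$ and $\zeta\in\Q$, with $\xi=\pi(V)$.
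\begin{itemize}
\item[(i)] $\Omega(V)\ge\Omega_0+F(\xi)-\delta$, and $|\xi_j-\re V_{j0}/\tau|\le\delta$ for $1\le j\le D$.
\item[(ii)] $\|f(\xi)-f(\pi(V'))\|\le(4/p)\|w(V)-w(V')\|+\delta$.
\item[(iii)] If $\res(V)\le1/2$, then $F(\xi)-F(\zeta)\le2\|f(\xi)-f(\zeta)\|^2+\res(V)^2/p^2+\delta$.
\item[(iv)] If $V$ is a mixed-norm solution, then $\sum_jf_j(\xi)\le\sum_jf_j(\zeta)+\delta$ and $\Omega(V)\le\Omega_0+F(\xi)+\delta$.
\item[(v)] Let $V$ be critical and let $\xi_j$ be a flag. If every constraint containing $\xi_j$ has $B_i\ge\delta$ after $\xi_j$ is replaced by $0$, then $V_j=0$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:embed}.
\end{IEEEproof}

\subsection{The Log-sum Function as a Penalty on Slack}
The set $\Q$ is convex, so all nonconvexity must come from the logarithms. We use the identity
\[
(1-\ell)(1+\ell)(1+\ell^2)(1+\ell^4)\cdots(1+\ell^{2^m})=1-\ell^{2^{m+1}}.
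\]
It shows that a sum of $m+2$ logarithms can be constant along a curve up to a doubly exponentially small error.

A \emph{chain} of length $m$ is a real tuple $(\ell,y_1,\dots,y_m)$ with
\begin{equation}\label{eq:chain}
\ell^2\le y_1,\qquad y_{j-1}^2\le y_j\ \ (2\le j\le m),\qquad y_j\le1/16\ \ (1\le j\le m).
\end{equation}
Its \emph{terms} are $-\ell,\ell,y_1,\dots,y_m$, which all lie in $[-1/4,1/4]$. Its \emph{cost} and \emph{defect} are
\[
\Phi=\log(1-\ell)+\log(1+\ell)+\sum_{j=1}^m\log(1+y_j),\qquad E=\sum_{j=1}^m\big(y_j-\ell^{2^j}\big).
\]
Every summand of $E$ is nonnegative. The chain is \emph{exact} if $E=0$.

\begin{lemma}\label{lem:chain}
Every chain has $\Phi\ge E/2-2^{-2^m}$, and every exact chain has $\Phi\le0$. The terms of a chain are within $\|\cdot\|_1$-distance $E+3|\ell-\ell'|$ of the terms of the exact chain that starts at $\ell'\in[-1/4,1/4]$.
\end{lemma}
\begin{IEEEproof}
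See Appendix~\ref{app:chain}.
\end{IEEEproof}

Thus a chain penalizes the slack in $\ell^2\le y_1$ linearly and is almost indifferent to the value of $\ell$. An error $\delta$ requires only $m=O(\log\log(1/\delta))$.

\section{Worst-case Convergence Rate}\label{sec:rate}

\subsection{An Exponentially Long Valley}
Fix integers $n\ge0$ and $m\ge1$, and a rational $\nu\in(0,1/4]$. Take complex numbers $z_0,\dots,z_{n+1}$ whose real and imaginary parts are variables constrained to $[-1,1]$. Write $z_r=1+a_r+\im b_r$. For each level $r=0,\dots,n$, impose three chains of length $m$ in which $(12\ell,\,144y_1)$ equals, respectively,
\begin{equation}\label{eq:level}
\big(a_r,\ \tfrac12a_{r+1}-2a_r\big),\qquad\big(b_r,\ -\tfrac12a_{r+1}\big),\qquad\big(a_r+b_r,\ b_{r+1}-2a_r-2b_r\big).
\end{equation}
The entries $y_2,\dots,y_m$ of each chain are new variables. This defines $\Q$. The components of $f$ are the terms of all chains, together with the single term $-\nu b_0$. Let $E(\xi)$ be the total defect of the chains.

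Let $e_1,e_2,e_3\ge0$ be the values of $144(y_1-\ell^2)$ in the three chains of level $r$. Expanding gives
\begin{equation}\label{eq:slack}
1-|z_r|^2=e_1+e_2,\qquad z_{r+1}-z_r^2=(e_1-e_2)+\im(e_3-e_1-e_2).
\end{equation}
Hence, for every real $\theta$, there is a point $\Gamma(\theta)\in\Q$ with $z_r=\exp(\im2^r\theta)$ and all chains exact. It satisfies $f(\Gamma(0))=0$. By Lemma~\ref{lem:chain},
\begin{equation}\label{eq:valley}
F(\xi)\ge\tfrac12E(\xi)+\log(1-\nu b_0)-3(n+1)2^{-2^m},\qquad F(\Gamma(\theta))\le\log(1-\nu\sin\theta).
\end{equation}
The point with all $z_r=0$ and $y_2=\dots=y_m=1/32$ satisfies every constraint with an absolute positive margin. The data are therefore $R$-admissible with $R=O(p+(n+1)m)$.

Along $\Gamma$, the objective falls by about $\nu$ over a length of order $2^n$. The next lemma shows that a sequence of short steps near $\Gamma$ cannot take a shortcut.

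\begin{lemma}\label{lem:shadow}
There are absolute constants $E_0>0$ and $C_1\ge1$ for which the following holds. Each $\xi\in\Q$ with $E(\xi)\le E_0$ can be given an angle $\theta(\xi)$ such that:
\begin{itemize}
\item[(i)] $|z_0-e^{\im\theta(\xi)}|\le C_1E(\xi)$, and $\|f(\xi)-f(\Gamma(\theta(\xi)+h))\|\le C_1(E(\xi)+2^n|h|)$ for all real $h$.
\item[(ii)] If also $\zeta\in\Q$, $E(\zeta)\le E_0$ and $\|f(\xi)-f(\zeta)\|\le E_0$, then $|\theta(\xi)-\theta(\zeta)|_{\mathbb T}\le C_12^{-n}\|f(\xi)-f(\zeta)\|$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:shadow}.
\end{IEEEproof}

\subsection{The Lower Bound}
\begin{theorem}\label{thm:rate}
There is an absolute constant $c>0$ with the following property. Let $p\ge2$ be an integer, let $\alpha>0$, and put $\mu=\min\{1,\alpha/p^2\}$. For every integer $t\ge\max\{4,p,\alpha,1/\alpha\}$, there is a strictly feasible homogeneous network with
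\[
N,K=O(\log t\log\log t)
\]
and channel coefficients of $O(\log t)$ bits, on which every mixed-norm solution $V^{[0]}$ has $\Delta\le\mu$, and every $\alpha$-descending sequence that starts there satisfies
\[
\min_{0\le i\le t}\res(V^{[i]})^2\ge\frac{c\,\alpha\mu}{t}.
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:rate}.
\end{IEEEproof}

Take $\alpha=(\beta+p^2)/2$, so that $\mu\ge1/2$. Proposition~\ref{prop:upper} then gives matching bounds for the algorithm of~\cite{yang}.

\begin{corollary}\label{cor:rate}
Let $p\ge2$ be an integer, $\beta\ge0$ and $t\ge\beta+p^2$. There is a network of the size stated in Theorem~\ref{thm:rate} on which the iteration~\eqref{eq:alg}, started at a mixed-norm solution, has $\Delta\le1$ and
\[
\frac{c\,(\beta+p^2)}{4t}\le\min_{1\le i\le t}\res(V^{[i]})^2\le\frac{2(\beta+p^2)}{t}.
\]
\end{corollary}

The upper bound holds on every network with $\Delta\le1$, so the dependence on $t$, $p$ and $\beta$ is sharp. For fixed $p$ and $\beta$, reaching residual $\epsilon$ can take order $\epsilon^{-2}$ iterations on an input of length $\mathrm{polylog}(1/\epsilon)$. In particular, no bound of the form $P\Delta/t^{1+\eta}$ is valid with $\eta>0$ and $P$ polynomial in the input length.

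\section{Hardness for Arbitrary Algorithms}\label{sec:cls}
An algorithm that ignores~\eqref{eq:desc} can jump to the end of the valley of Section~\ref{sec:rate}. One may also object that task selection needs only a sparsity pattern, and not a small residual. The same building blocks address both points, by a reduction from the following result.

\smallskip
\noindent\emph{Box-QP theorem~\cite{qp}.} The following problem is CLS-complete. Given a quadratic polynomial $q$ with rational coefficients and a rational $\epsilon>0$ in binary, find $x\in[0,1]^n$ such that, for all $i$,
\begin{equation}\label{eq:kkt}
x_i>0\ \Rightarrow\ \partial_iq(x)\le\epsilon,\qquad x_i<1\ \Rightarrow\ \partial_iq(x)\ge-\epsilon .
\end{equation}

\begin{theorem}\label{thm:cls}
Fix an integer $p\ge2$. On strictly feasible homogeneous networks whose channels have rational real and imaginary parts, both of the following problems are CLS-hard.
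\begin{itemize}
\item[(a)] Output the set of active tasks of some critical point.
\item[(b)] Given also $\epsilon'>0$ in binary, output a matrix within distance $\epsilon'$ of some $V\in\C$ with $\res(V)\le\epsilon'$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:cls}.
\end{IEEEproof}

Both problems always have a solution, because a global minimizer of $\Omega$ on the compact set $\C$ is critical. Neither problem requires the critical point to have a good objective value.

\section{Conclusion}\label{sec:end}
The constant in the rate bound of~\cite{yang} can be reduced, but the order $1/t$ cannot be improved, even on homogeneous networks of nearly logarithmic size. Changing the algorithm does not help as long as it keeps sufficient decrease and the mixed-norm starting point. Without these restrictions, polynomial dependence on $\log(1/\epsilon)$ is still impossible unless CLS is solvable in polynomial time.

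We do not prove the exponent of $1/t$ for unrestricted algorithms. The channel gains in Theorem~\ref{thm:rate} have a dynamic range polynomial in $t$, so faster rates remain possible for well-conditioned or random channels. The results concern the first stage and make no claim about the network power after the other two stages.

\appendices

\section{Proof of Proposition~\ref{prop:upper}}\label{app:upper}
Let $V,V^+$ be consecutive iterates, with weights $w,w^+$. The function $\phi(s)=\log(1+ps)$ has a decreasing, $p^2$-Lipschitz derivative on $[0,\infty)$. Hence
\[
\phi(s)+\phi'(s)(s^+-s)-\phi(s^+)=\int_s^{s^+}\big(\phi'(s)-\phi'(u)\big)\,du\ge\frac{(\phi'(s)-\phi'(s^+))^2}{2p^2}.
\]
Sum this over all tasks, and compare $V^+$ with $V$ in~\eqref{eq:alg}. This gives
\begin{equation}\label{eq:onestep}
\Omega(V)-\Omega(V^+)\ge\frac\beta2\|V^+-V\|^2+\frac{\|w^+-w\|^2}{2p^2}\ge\frac{\beta+p^2}{2p^4}\|w^+-w\|^2 ,
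\end{equation}
and~\eqref{eq:desc} follows by summation.

Optimality of $V^+$ gives $w\odot X+\beta(V^+-V)+U=0$ with $X_{nk}\in\partial|V^+_{nk}|$ and $U\in\mathcal N_\C(V^+)$. Since $|X_{nk}|\le1$, we get $\res(V^+)\le\|w^+-w\|+\beta\|V^+-V\|$. By Cauchy--Schwarz and~\eqref{eq:onestep},
\[
\res(V^+)^2\le(p^2+\beta)\Big(\frac{\|w^+-w\|^2}{p^2}+\beta\|V^+-V\|^2\Big)\le2(p^2+\beta)\big(\Omega(V)-\Omega(V^+)\big).
\]
Summing over the iterations proves the second claim.

\section{Proof of Lemma~\ref{lem:embed}}\label{app:embed}
Write $O_R(x)$ for a quantity of norm at most $R^{O(1)}x$. Let $\tau$ be the largest power of two below $\delta R^{-c'}$. Here $c'$ is an absolute constant, large enough that each error $O_R(\tau)$ below is at most $\delta/100$. Such a constant exists because $R\ge2$.

\emph{Step 1: the network.} BSs $0,1,\dots,D$ are the \emph{source} BSs. Put $\Xi_j=V_j/\tau$ for $1\le j\le D$. For an affine function $g(\xi)=g_0+\sum_jg_j\xi_j$, define the row vector $g[V]=g_0V_0+\sum_jg_j\Xi_j$. There are $d+M+2D$ \emph{derived} BSs. Each derived BS $s$ is assigned one of the following linear combinations $\Lambda_s(V)$ of the source rows:
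\begin{align*}
\text{objective BSs:}\quad&(V_0+2f_j[V])/p,&&1\le j\le d,\\
\text{constraint BSs:}\quad&(1-\tau^3)V_0-\tfrac12\tau^2B_i[V]+\im\tau A_i[V],&&1\le i\le M,\\
\text{phase BSs:}\quad&(1-\tau^4)V_0\pm\im\tau^2\Xi_j,&&1\le j\le D.
\end{align*}
Besides user $0$, there are four \emph{guard} users for each derived BS. Each guard $k$ has a \emph{private} BS $k'$. Define $H$ by prescribing the rows of $G=HV$:
\[
G_0=(1+\tau^6)V_0,\qquad G_k=\tau^{-6}\big(V_s-\Lambda_s(V)\big)+\tau^{-1}V_{k'}\quad\text{for each guard $k$ of $s$}.
\]
The size, bit length and construction time are as claimed. Let $u$ denote the row vector with entry $1$ for user $0$ and zeros elsewhere.

\emph{Step 2: from $\Q$ to $\C$.} For $\zeta\in\Q$, define $Y=Y(\zeta)$ by $Y_0=u$, $Y_j=\tau\zeta_ju$ and $Y_s=\Lambda_s(Y)$. In the private rows put $Y_{k'k}=\tau$ and zeros elsewhere. Then $HY$ is diagonal with entries at least $1$, so the SINR constraints hold.

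The source, private and objective rows clearly have norm at most $1$. A phase row has squared norm at most $(1-\tau^4)^2+\tau^4\le1$. A constraint row has squared norm
\[
1-2\tau^3-\tau^2\big(B_i(\zeta)-A_i(\zeta)^2\big)+O_R(\tau^4)\le1 .
\]
Thus $Y(\zeta)\in\C$. Shrinking column $0$ slightly and doubling the private entries gives a strictly feasible point.

\emph{Step 3: from $\C$ to $\Q$.} Let $V\in\C$. The constraint of user $0$ gives $\re V_{00}\ge1-\tau^6$. Together with $\|V_0\|\le1$, this yields $\|V_0-u\|\le2\tau^3$.

Fix a derived BS $s$ and put $Z=\tau^{-6}(V_s-\Lambda_s(V))\in\mathbb C^K$. One of its four guards $k$ has $|Z_k|\le\|Z\|/2$. The SINR constraint of this guard implies $|G_{kk}|\ge\|G_k\|/\sqrt2$. Since $\|V_{k'}\|\le1$,
\[
\|Z\|/2+\tau^{-1}\ge(\|Z\|-\tau^{-1})/\sqrt2 .
\]
Hence $\|Z\|\le9/\tau$, and
\begin{equation}\label{eq:guard}
\|V_s-\Lambda_s(V)\|\le9\tau^5\le\tau^4 .
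\end{equation}

For the two phase BSs of $\xi_j$, this gives $\|(1-\tau^4)V_0\pm\im\tau^2\Xi_j\|\le1+\tau^4$. Also $(1-\tau^4)\re V_{00}\ge1-2\tau^4$. The parallelogram law gives $\|\Xi_j\|\le3$, and the real part of entry $0$ gives $|\imag\Xi_{j0}|\le3\tau^2$.

Put $x_j=\re\Xi_{j0}$. For the BS $s$ of constraint $i$, these bounds give
\[
V_{s0}=1-\tfrac12\tau^2B_i(x)+\im\tau A_i(x)+O_R(\tau^3).
\]
Therefore $1\ge|V_{s0}|^2=1+\tau^2(A_i(x)^2-B_i(x))+O_R(\tau^3)$, so $A_i(x)^2-B_i(x)\le O_R(\tau)$. The functions $A_i^2-B_i$ are convex and are at most $-1/R$ at $\xi^\circ$. Thus $(1-\lambda)x+\lambda\xi^\circ\in\Q$ for some $\lambda=O_R(\tau)$. Define $\xi=\pi(V)$ to be the point of $\Q$ nearest to $x$. Then $\|\xi-x\|=O_R(\tau)$.

The tasks now fall into three classes.
\begin{itemize}
\item For the $j$th objective BS $s$, we have $V_{s0}=(1+2f_j(\xi))/p+O_R(\tau)$ and $Y(\zeta)_{s0}=(1+2f_j(\zeta))/p$.
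\item If $s$ is BS $0$, a constraint BS or a phase BS, then $V_{s0}=1+O_R(\tau)$ throughout $\C$.
\item On every other task, $|Y(\zeta)_{nk}|\le\tau$. Let $W$ be the sum of $|V_{nk}|$ over these tasks.
\end{itemize}

\emph{Step 4: properties (i)--(iv).} Put $\Omega_0=d\log2+(1+M+2D)\log(1+p)$. The three classes give
\begin{equation}\label{eq:sandwich}
-O_R(\tau)\le\Omega(V)-\Omega_0-F(\xi)\le pW+O_R(\tau).
\end{equation}
With $\|\xi-x\|=O_R(\tau)$, this proves (i).

On the $j$th objective task, put $\tilde f_j=(p|V_{s0}|-1)/2$. Then $\tilde f_j=f_j(\xi)+O_R(\tau)$, $|\tilde f_j|\le1/3$ and $w_{s0}(V)=p/(2(1+\tilde f_j))$. For two feasible points,
\[
|\tilde f_j-\tilde f_j'|=\frac2p(1+\tilde f_j)(1+\tilde f'_j)\,|w_{s0}(V)-w_{s0}(V')|\le\frac4p|w_{s0}(V)-w_{s0}(V')| .
\]
This proves (ii).

For (iii), put $\sigma=\|f(\xi)-f(\zeta)\|$ and apply~\eqref{eq:test} with $Y(\zeta)$. All weights lie in $[1/2,p]$, so
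\[
\sum_j\frac{f_j(\xi)-f_j(\zeta)}{1+f_j(\xi)}+\frac W2\le\res(V)\Big(\frac{2\sigma}p+W\Big)+O_R(\tau).
\]
Since $\res(V)\le1/2$, the terms with $W$ can be dropped. The second derivative of $\log(1+s)$ is at least $-2$ on $[-1/4,1/4]$, so the sum on the left is at least $F(\xi)-F(\zeta)-\sigma^2$. Now use $2\sigma\res(V)/p\le\sigma^2+\res(V)^2/p^2$.

For (iv), the three classes give
\[
0\ge\|V\|_1-\|Y(\zeta)\|_1=\frac2p\sum_j\big(f_j(\xi)-f_j(\zeta)\big)+W+O_R(\tau).
\]
This proves the first claim. Taking $\zeta=\xi$ gives $W=O_R(\tau)$, and the second claim follows from~\eqref{eq:sandwich}.

\emph{Step 5: property (v).} Form $V'$ from $V$ by setting row $j$ to zero and adjusting each derived row so that $V'_s-\Lambda_s(V')=V_s-\Lambda_s(V)$. Then $HV'=HV$. The only derived rows that change are the two phase rows of $\xi_j$ and the rows of the constraints that contain it.

By~\eqref{eq:guard}, the new phase rows have norm at most $(1-\tau^4)+\tau^4=1$. A changed constraint row has $A_i=0$, so it equals $u-\frac12\tau^2B_i[V']+O(\tau^3)$. Here $\|B_i[V']\|=O_R(1)$, and entry $0$ of $B_i[V']$ has real part at least $\delta-O_R(\tau)$. The squared norm of this row is thus at most $1-\tau^2\delta+O_R(\tau^3)\le1$. Hence $V'\in\C$.

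Each derived row that changes does so by a multiple of $V_j$ whose coefficient has modulus at most $\tau$. Since $V$ is critical, \eqref{eq:test} gives
\[
0\ge\sum_{n,k}w_{nk}(V)\big(|V_{nk}|-|V'_{nk}|\big)\ge\big(\tfrac12-p(M+2)\tau\big)\|V_j\|_1 .
\]
Therefore $V_j=0$.

\section{Proof of Lemma~\ref{lem:chain}}\label{app:chain}
Put $y_0=\ell$, $e_j=y_j-y_{j-1}^2\ge0$ and $d_j=y_j-\ell^{2^j}\ge0$. Telescoping gives
\[
\Phi=\sum_{j=1}^m\log\frac{1-y_{j-1}^2}{1-y_j}+\log(1-y_m^2).
\]
For an exact chain the sum vanishes, so $\Phi\le0$.

In general, the $j$th summand equals $-\log(1-e_j/(1-y_{j-1}^2))\ge e_j$. We have $d_1=e_1$, and for $j\ge2$,
\[
d_j=e_j+\big(y_{j-1}+\ell^{2^{j-1}}\big)d_{j-1}\le e_j+d_{j-1}/8 .
\]
Hence $\sum_je_j\ge7E/8$. In the same way, $y_m^2\le\ell^{2^{m+1}}+d_m/8$. Using $\log(1-y_m^2)\ge-2y_m^2$ and $|\ell|\le1/4$, we obtain
\[
\Phi\ge\tfrac78E-\tfrac14E-2\cdot4^{-2^{m+1}}\ge\tfrac12E-2^{-2^m}.
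\]

Finally, the terms are at distance $E$ from those of the exact chain that starts at $\ell$. On $[-1/4,1/4]$, the moduli of the derivatives of $-\ell,\ell,\ell^2,\ell^4,\dots$ sum to at most $2+\sum_{j\ge1}2^j4^{1-2^j}\le3$. This gives the last claim.

\section{Proof of Lemma~\ref{lem:shadow}}\label{app:shadow}
Let $\varepsilon_r=e_1+e_2+e_3$ at level $r$, so that $\sum_r\varepsilon_r\le144E(\xi)$. By~\eqref{eq:slack}, for $r\le n$,
\[
0\le1-|z_r|^2\le\varepsilon_r,\qquad|z_{r+1}-z_r^2|\le2\varepsilon_r .
\]
For small $E_0$ we have $|z_r|\ge1/2$ for all $r\le n$. We can then choose arguments $\varphi_r$ of $z_r$ successively so that $|\varphi_{r+1}-2\varphi_r|=O(\varepsilon_r)$ for $r<n$. Set $\theta(\xi)=2^{-n}\varphi_n$. Then
\[
2^r\theta(\xi)-\varphi_r=\sum_{j=r}^{n-1}2^{r-j-1}(\varphi_{j+1}-2\varphi_j).
\]
Summing the geometric series over $r$ gives, for an absolute constant $C_2$,
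\begin{equation}\label{eq:shadow}
\sum_{r=0}^n\big|z_r-e^{\im2^r\theta(\xi)}\big|\le C_2E(\xi).
\end{equation}
Replacing $\theta(\xi)$ by $\theta(\xi)+h$ adds at most $2^{n+1}|h|$ to the left side. The first entry $\ell$ of each chain at level $r$ is a $1$-Lipschitz function of $z_r$, and $-\nu b_0$ is a $1$-Lipschitz function of $z_0$. The last claim of Lemma~\ref{lem:chain} now gives (i).

For (ii), let $z'_r$ be the coordinates of $\zeta$, and put $\sigma=\|f(\xi)-f(\zeta)\|$. Since $a_r/12$ and $b_r/12$ are components of $f$, we have $|z_r-z'_r|\le12\sigma$ for $r\le n$. Let $\psi\in[-\pi,\pi]$ be congruent to $\theta(\xi)-\theta(\zeta)$. By~\eqref{eq:shadow}, for small $E_0$,
\[
|e^{\im2^r\psi}-1|\le(12+2C_2)E_0\le1\qquad(0\le r\le n).
\]
Thus $|2^r\psi|_{\mathbb T}\le\pi/3$ for all $r\le n$. If $r<n$ and $|2^r\psi|\le\pi/3$, then $|2^{r+1}\psi|\le2\pi/3$, so $|2^{r+1}\psi|=|2^{r+1}\psi|_{\mathbb T}\le\pi/3$. By induction, $2^n|\psi|=|2^n\psi|_{\mathbb T}$. By the definition of $\theta$, this is the angle between $z_n$ and $z'_n$. Both have modulus at least $1/2$, so the angle is at most $\pi|z_n-z'_n|\le12\pi\sigma$.

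\section{Proof of Theorem~\ref{thm:rate}}\label{app:rate}
\emph{Parameters.} Let $c_0>0$ be an absolute constant that is sufficiently small in terms of $E_0$ and $C_1$. Let $\nu$ be a power of two in $[c_0\mu/2,\,c_0\mu]$. The number $T=t\mu p^2/\alpha=t\min\{1,p^2/\alpha\}$ lies in $[1,t]$. Choose $n$ with $T\le4^n<4T$, and put
\[
\delta=\frac{\nu^2}{600\,C_1^2\,4^n\,t}.
\]
Let $m$ be the least positive integer with $3(n+1)2^{-2^m}\le\delta$. Since $\mu\ge t^{-3}$, we have $n=O(\log t)$, $\log(1/\delta)=O(\log t)$ and $m=O(\log\log t)$. Apply Lemma~\ref{lem:embed} to the data of Section~\ref{sec:rate}. The resulting network has the stated size and bit length.

Let $V^{[0]},\dots,V^{[t]}$ be an $\alpha$-descending sequence that starts at a mixed-norm solution. Put $\xi^i=\pi(V^{[i]})$.

\emph{Step 1: the start.} The sum $\sum_jf_j(\xi)$ equals the sum of all the nonnegative chain entries $y_j$, minus $\nu b_0$. Lemma~\ref{lem:embed}(iv) with $\zeta=\Gamma(0)$ gives $\sum_jf_j(\xi^0)\le\delta$. Hence at $\xi^0$,
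\begin{equation}\label{eq:start}
|z_0-1|^2=a_0^2+b_0^2\le144(\nu+\delta)\le288\nu .
\end{equation}
Also $F(\xi^0)\le\sum_jf_j(\xi^0)\le\delta$, and so $\Omega(V^{[0]})\le\Omega_0+2\delta$. On the other hand, Lemma~\ref{lem:embed}(i) and~\eqref{eq:valley} give
\[
\Omega(V)\ge\Omega_0+\tfrac12E(\pi(V))-\tfrac32\nu-2\delta\qquad\text{for all }V\in\C.
\]
Since $\delta\le\nu/8$ and $\Omega(V^{[i]})\le\Omega(V^{[0]})$, it follows that
\[
\Delta\le2\nu\le\mu,\qquad E(\xi^i)\le4\nu\le E_0\quad(0\le i\le t).
\]
Thus $\theta_i=\theta(\xi^i)$ is defined for all $i\le t$. By~\eqref{eq:start} and Lemma~\ref{lem:shadow}(i), $|\theta_0|_{\mathbb T}\le1/4$ for small $c_0$.

\emph{Step 2: the angle moves slowly.} By~\eqref{eq:desc},
\[
\sum_{i<t}\|w(V^{[i+1]})-w(V^{[i]})\|^2\le2\nu p^4/\alpha .
\]
Put $\sigma_i=\|f(\xi^{i+1})-f(\xi^i)\|$. We have $\nu p^2/\alpha\le c_0$ and $t\nu p^2/\alpha\le c_04^n$. Lemma~\ref{lem:embed}(ii) and Cauchy--Schwarz therefore give
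\[
\sigma_i\le6\sqrt{c_0}+\delta\le E_0,\qquad\sum_{i<t}\sigma_i\le6\sqrt{c_0}\,2^n+t\delta .
\]
Lemma~\ref{lem:shadow}(ii) applies to every step. Since $t\delta\le c_0$, for all $i\le t$,
\[
|\theta_i|_{\mathbb T}\le\tfrac14+C_1(6\sqrt{c_0}+c_0)\le\tfrac12 .
\]

\emph{Step 3: the residual is large.} Fix $i\le t$. If $\res(V^{[i]})>1/2$, the claim holds with any $c\le1/4$, because $\alpha\mu\le t$.

Otherwise, write $\xi=\xi^i$ and $E=E(\xi)$, and let $\theta\in[-1/2,1/2]$ represent $\theta_i$. Put
\[
h=\frac{\nu}{24C_1^24^n},\qquad\zeta=\Gamma(\theta+h).
\]
Lemma~\ref{lem:shadow}(i) gives $|b_0-\sin\theta|\le C_1E$. The derivative of $\log(1-\nu\sin s)$ is at most $-\nu/3$ for $s\in[-1,1]$. Hence~\eqref{eq:valley} gives
\[
F(\xi)-F(\zeta)\ge\tfrac12E-2\nu C_1E+\tfrac13\nu h-\delta .
\]
Lemma~\ref{lem:shadow}(i) also gives $2\|f(\xi)-f(\zeta)\|^2\le4C_1^2E^2+4C_1^24^nh^2=4C_1^2E^2+\nu h/6$. By Lemma~\ref{lem:embed}(iii),
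\[
\frac{\res(V^{[i]})^2}{p^2}\ge E\big(\tfrac12-2\nu C_1-4C_1^2E\big)+\frac{\nu h}6-2\delta\ge\frac{\nu^2}{288\,C_1^2\,4^n}.
\]
In the last step the bracket is nonnegative, because $E\le4\nu\le4c_0$. Finally, $\nu\ge c_0\mu/2$ and $4^n<4t\mu p^2/\alpha$. Thus $\res(V^{[i]})^2\ge c\alpha\mu/t$ with $c=c_0^2/(4608\,C_1^2)$.

\section{Proof of Theorem~\ref{thm:cls}}\label{app:cls}
Take an instance $(q,\epsilon)$ of~\eqref{eq:kkt}. Let $L_1,\dots,L_S$ be the forms $(x_i+x_j)/2$ with $i\le j$, where $S=n(n+1)/2$. After dropping the constant term, scaling $q$ and $\epsilon$ together, and decreasing $\epsilon$ if necessary, we may assume that
\[
q(x)=\sum_{g=1}^S\lambda_gL_g(x)^2+a^{\mathsf T}x,\qquad\sum_g|\lambda_g|+\|a\|_1\le1,\qquad\epsilon<1 .
\]
On the box, $|q|\le1$, and both $q$ and each $\partial_iq$ are $2$-Lipschitz for $\|\cdot\|_\infty$. Put
\[
m=10+\lceil\log_2(S/\epsilon)\rceil,\qquad s=\frac1{10Sm},\qquad h=\frac{s^2\epsilon}{256},\qquad\delta=h^2 .
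\]
Then $\log_2(S/\delta)\le30+9m\le2^m$, so $S\,2^{-2^m}\le\delta$.

\emph{Step 1: the instance.} The set $\Q$ has the following variables and constraints.
\begin{itemize}
\item A point $x\in[0,1]^n$.
\item For each $g$, a chain $(sL_g(x),y_{g,1},\dots,y_{g,m})$ with the additional bounds $y_{g,j}\le2s^2$.
\item For each $i$, two flags with $x_i-2h\le\phi_i^-\le1$ and $1-x_i-2h\le\phi_i^+\le1$.
\end{itemize}
The components of $f$ are the terms of all chains, together with
\[
f_*=\tfrac18\Big(\sum_g\lambda_gy_{g,1}+s^2a^{\mathsf T}x\Big).
\]
The point with $x_i=1/2$, $y_{g,j}=s^2$ and $\phi_i^\pm=3/4$ has margin at least $s^2/2$ in every constraint. The data are therefore $R$-admissible with $R$ polynomial in $S$ and $m$. Lemma~\ref{lem:embed} constructs a network in polynomial time. Put $\epsilon'=\delta\tau$.

\emph{Step 2: small residual gives approximate KKT conditions.} Let $V\in\C$ have $\res(V)\le\epsilon'$. Let $\xi=\pi(V)$, let $x$ be its box coordinates, and let $E$ be its total defect. Then $E\le2s^2Sm\le1/50$ and $|f_*(\xi)-s^2q(x)/8|\le E/8$.

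For $x'\in[0,1]^n$, let $\zeta\in\Q$ have box coordinates $x'$, exact chains and all flags equal to $1$. Write $\psi(x)=\log(1+s^2q(x)/8)$. The function $\log(1+\cdot)$ is $4/3$-Lipschitz on $[-1/4,1/4]$, so Lemma~\ref{lem:chain} gives
\begin{gather*}
F(\xi)\ge\tfrac13E+\psi(x)-\delta,\qquad F(\zeta)\le\psi(x'),\\
\|f(\xi)-f(\zeta)\|\le2E+4Ss\|x-x'\|_\infty .
\end{gather*}
Twice the square of the last bound is at most $16E^2+64S^2s^2\|x-x'\|_\infty^2\le E/3+\|x-x'\|_\infty^2$. Since $\res(V)^2/p^2<\delta$, Lemma~\ref{lem:embed}(iii) yields
\begin{equation}\label{eq:prox}
\psi(x)-\psi(x')<\|x-x'\|_\infty^2+3h^2\qquad\text{for all }x'\in[0,1]^n .
\end{equation}

Suppose that $x_i\ge h$ and $\partial_iq(x)>\epsilon/2$. Obtain $x'$ by decreasing $x_i$ by $h$. On the segment from $x$ to $x'$ we have $\partial_iq\ge\epsilon/4$, and hence $\partial_i\psi\ge s^2\epsilon/64=4h$. Thus $\psi(x)-\psi(x')\ge4h^2$, which contradicts~\eqref{eq:prox}. The opposite direction is symmetric. Therefore
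\begin{equation}\label{eq:akkt}
x_i\ge h\ \Rightarrow\ \partial_iq(x)\le\epsilon/2,\qquad x_i\le1-h\ \Rightarrow\ \partial_iq(x)\ge-\epsilon/2 .
\end{equation}

\emph{Step 3: decoding (a).} Let $V$ be critical, and suppose that only its set of active tasks is known. Let $j$ be the index of the flag $\phi_i^-$.
\begin{itemize}
\item If task $(j,0)$ is active, then $x_i>h$. Otherwise both constraints on the flag would have slack at least $h\ge\delta$ at $\phi_i^-=0$, and Lemma~\ref{lem:embed}(v) would give $V_j=0$. By~\eqref{eq:akkt}, $\partial_iq(x)\le\epsilon/2$.
\item If task $(j,0)$ is inactive, then $|\phi_i^-|\le\delta$ by Lemma~\ref{lem:embed}(i). Hence $x_i\le3h$.
\end{itemize}
In the same way, the task of $\phi_i^+$ certifies either $\partial_iq(x)\ge-\epsilon/2$ or $x_i\ge1-3h$.

The active set thus specifies $2n$ linear inequalities that have a common solution in $[0,1]^n$. Find one by linear programming. Round its coordinates that are at most $3h$ to $0$, and those that are at least $1-3h$ to $1$. Each partial derivative changes by at most $6h\le\epsilon/2$. A coordinate that remains positive exceeded $3h$, so its inequality was $\partial_iq\le\epsilon/2$. The case of a coordinate that remains below $1$ is symmetric. The rounded point therefore satisfies~\eqref{eq:kkt}.

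\emph{Step 4: decoding (b).} By Lemma~\ref{lem:embed}(i), a matrix within $\epsilon'=\delta\tau$ of $V$ determines $\tilde x$ with $\|\tilde x-x\|_\infty\le2\delta\le h$. Round the coordinates of $\tilde x$ that are at most $2h$ to $0$, and those that are at least $1-2h$ to $1$. The result $\hat x$ lies in the box and satisfies $\|\hat x-x\|_\infty\le3h$. If $\hat x_i>0$ then $x_i\ge h$, and if $\hat x_i<1$ then $x_i\le1-h$. By~\eqref{eq:akkt} and $6h\le\epsilon/2$, the point $\hat x$ satisfies~\eqref{eq:kkt}.

\end{document}
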